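# Minimax estimation of the integrated squared error of derivative estimators and of its minimiser

Claude

*Autonomous unpublished manuscript*

## Abstract

The integrated squared error of the $k$-th derivative of the Nadaraya-Watson estimator is random and depends on the unknown regression function. We ask whether its realised value, and the bandwidth minimising it, can be estimated with errors smaller than their own fluctuations. For the bandwidth and $k=0$ this is known to be impossible. We show that both are possible for every $k\ge1$, for smooth kernels and bandwidths of optimal order, if the regression function and the design density have Sobolev smoothness $s>k+5/2$. A data-driven bandwidth then beats any given deterministic sequence from the same range with probability tending to one. For smooth weight functions and normal errors we find the minimax rates of both problems for all $s\ge k+9/4$. For $s>2k+9/4$ we also find the optimal limit law of the excess error, which is of order $1/n$.

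*Key words:* bandwidth selection, derivative estimation, integrated squared error, loss estimation, minimax rate, Nadaraya-Watson estimate

## 1 Introduction

The fluctuations of the integrated squared error (ISE) of a kernel estimator have two sources. One is quadratic in the noise and the other is the product of noise and bias. Hall (1984a, b) shows for densities and regression functions that they have the same size at the optimal bandwidth. The minimiser of the ISE is therefore random, with relative fluctuations of order $n^{-1/10}$. Hall and Marron (1987, 1991) prove that no selector estimates it at a faster rate, however smooth the density is, and Härdle, Hall and Marron (1988) find fluctuations of the same order in regression. Hall and Johnstone (1992), the work closest to ours, relate the minimiser to a quadratic functional of the curve and obtain efficient selectors at this rate. Such results are a standard argument for aiming at the mean of the ISE instead (see Jones, 1991). Selectors for derivatives are accordingly built from estimates of the risk, see Härdle, Marron and Wand (1990), Wu (1997), Chacón and Duong (2013) and Murin and Ercan (2026).

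Birke (2006) proves central limit theorems for the ISE of the first two derivatives of the Nadaraya-Watson estimator. Her proof departs from Hall's at one point: for derivatives the product of noise and bias is negligible. This suggests that the remaining fluctuation might be observable. The product term involves the noise at low frequencies, where it cannot be separated from the regression function. The quadratic term involves frequencies of order $1/h$, where the data from a smooth regression function are almost pure noise.

Here we show that the fluctuation can indeed be recovered, and we determine how accurately. For a smooth weight function and a sufficiently smooth model, the ISE-optimal bandwidth for the $k$-th derivative has relative fluctuations of order $n^{-1/(4k+10)}$ but can be estimated at the relative rate $n^{-(2k+1)/(4k+10)}$. These orders agree only for $k=0$. To our knowledge neither this effect nor the minimax rates below have been described before.

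## 2 Estimation of the integrated squared error and of its minimiser

Let $A$ be a compact interval and $A^\delta$ its closed $\delta$-neighbourhood. We observe
$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n.$$
The $X_i$ are i.i.d. with a positive density $f$ on $A^\delta$, and $\sigma$ is continuous and positive. The $\varepsilon_i$ are i.i.d., independent of the design, and have mean 0, variance 1 and a finite fourth moment. We fix an integer $k\ge0$ and assume that $m$ and $f$ belong to the Sobolev space $H^s(A^\delta)$, where $s\ge k+9/4$. The weight $w\not\equiv0$ is continuous and nonnegative on $A$ and zero elsewhere. Some results need the condition

**(W)** $w$ is infinitely differentiable on $\mathbb R$.

Let $K$ be a symmetric $C^\infty$ probability density supported in $[-1,1]$ with second moment $\mu_2$, and let $K_h=h^{-1}K(\cdot/h)$. Put
$$\hat f_h=\frac1n\sum_iK_h(\cdot-X_i),\qquad \hat m_h=\frac1{n\hat f_h}\sum_iK_h(\cdot-X_i)Y_i .$$
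All denominators below are positive on $A$ with probability tending to one, and the definitions on the complementary event do not matter. With $\langle u,v\rangle=\int u^{(k)}v^{(k)}w$, the integrated squared error is
$$T(h)=\langle\hat m_h-m,\hat m_h-m\rangle .$$
Its leading part is $Bh^4+V/(nh^{2k+1})$, where
$$b=\mu_2\Big(\frac{m''}2+\frac{m'f'}f\Big),\qquad B=\langle b,b\rangle,\qquad V=\int\frac{\sigma^2w}f\int (K^{(k)})^2 .$$
This is minimal at $h_0=t_0\eta$, where
$$\eta=n^{-1/(2k+5)},\qquad t_0^{2k+5}=(2k+1)V/(4B).$$

All bandwidths $h$ are taken from $\mathcal H_n=[t_-\eta,t_+\eta]$ with fixed $0<t_-<t_+$, and $h_*$ is the minimiser of $T$ on $\mathcal H_n$. We let $m$ range over a bounded set $\mathcal M\subset H^s$ with nonempty interior, on which $t_0$ stays in a compact subset of $(t_-,t_+)$. The functions $f,\sigma$ and the error law are fixed.

The first theorem gives the size of the fluctuations. Its first assertion is Birke's central limit theorem in the form needed here. Define
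$$\Gamma_0(y)=\int K^{(k)}(x)K^{(k)}(x+y)\,dx,\qquad \Gamma_1(y)=(2k+1)\Gamma_0(y)+y\Gamma_0'(y),$$
and $\alpha_j=2\int\sigma^4w^2f^{-2}\int\Gamma_j^2>0$ for $j=0,1$.

**Theorem 1** *Let $k\ge1$ and $m\in\mathcal M$. There are deterministic functions $\bar T=\bar T_n$, with minimisers $\bar h\sim h_0$, such that for $h=t\eta\in\mathcal H_n$*
$$nh^{2k+1/2}\big(T(h)-\bar T(h)\big)\xrightarrow{\mathcal D}\mathcal N(0,\alpha_0),\qquad 
h_0^{-1/2}\log\frac{h_*}{\bar h}\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac{\alpha_1}{(2k+1)^2(2k+5)^2V^2}\Big).$$

Thus $T(h)$ fluctuates on the scale $\eta^{9/2}$ and $\log h_*$ on the scale $\eta^{1/2}$.

To estimate them, take a symmetric $C^\infty$ kernel $L$ supported in $[-1,1]$, with $\int L=1$ and vanishing moments of orders $1\le l<2s$. Choose a pilot bandwidth $g\in[\eta,\eta^{1/2}]$. Put
$$z_i(x)=K_h(x-X_i)\,\big(Y_i-\hat m_h(x)\big)/\hat f_h(x),$$
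and define $\tilde m$ and $\tilde z_i$ like $\hat m_h$ and $z_i$, with $L_g$ in place of $K_h$ throughout. Our estimator is
$$\hat T(h)=\langle\hat m_h-\tilde m,\hat m_h-\tilde m\rangle+\frac1{n^2}\sum_{i=1}^n\langle2z_i-\tilde z_i,\tilde z_i\rangle ,$$
and $\hat h$ is a minimiser of $\hat T$ on $\mathcal H_n$. Neither uses $f$ or $\sigma$.

Lacour, Massart and Rivoirard (2017) use a criterion of this shape with an undersmoothed pilot. Härdle, Hall and Marron (1992) use an oversmoothed pilot to estimate the bias. Here the oversmoothed pilot serves to leave the noise of $\hat m_h$ in the criterion.

**Theorem 2** *Let $k\ge1$ and $g=\eta\log n$. Assume that $s>k+5/2$, or that (W) holds and $s>k+9/4$. Then, uniformly in $m\in\mathcal M$,*
$$\sup_{h\in\mathcal H_n}|\hat T(h)-T(h)|=o_P(\eta^{9/2}),\qquad \log(\hat h/h_*)=o_P(\eta^{1/2}).$$

**Corollary 1** *Under the assumptions of Theorem 2, fix $m\in\mathcal M$ and any deterministic sequence $h_n\in\mathcal H_n$, which may depend on the true model. Then*
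$$\frac{T(\hat h)-T(h_*)}{T(h_n)-T(h_*)}\xrightarrow{P}0,\qquad\text{and in particular}\qquad P\big(T(\hat h)<T(h_n)\big)\to1 .$$
*The same holds with $h_n$ replaced by any selector in $\mathcal H_n$ of the form $h_n(1+o_P(\eta^{1/2}))$.*

So $\hat h$ beats the exact minimiser of any risk criterion over $\mathcal H_n$, as well as every root-$n$ consistent estimator of it.

The best possible accuracy is described by $\rho_j=\eta^{1/2+\gamma_j}$, where
$$\gamma_j=\min\Big\{k,\ \ s-k-2,\ \ \Big(2k+2j+\frac12\Big)\frac{4s-4k-9}{4s+1}\Big\},\qquad j=0,1. \tag{1}$$

**Theorem 3** *Assume (W), and let $k\ge0$ and $s\ge k+9/4$.*

*(a) If $g=\min\{n^{-2/(4s+1)},\eta^{(2k+1)/(4k+1)}\}$, then uniformly in $m\in\mathcal M$*
$$\sup_{h\in\mathcal H_n}|\hat T(h)-T(h)|=O_P(\eta^4\rho_0),\qquad\log(\hat h/h_*)=O_P(\rho_1).$$

*(b) Let the errors be normal and $t\in[t_-,t_+]$. There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\check T}\sup_{m\in\mathcal M}P_m\big(|\check T-T(t\eta)|>c\eta^4\rho_0\big)>0,$$
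$$\liminf_{n\to\infty}\ \inf_{\check h}\sup_{m\in\mathcal M}P_m\big(|\log(\check h/h_*)|>c\rho_1\big)>0 .$$
*The infima extend over all statistics, including those which use $f$ and $\sigma$.*

In this setting the fluctuations can therefore be recovered uniformly on $\mathcal M$ if and only if $k\ge1$ and $s>k+9/4$. For $k=0$ the first entry of (1) hides the other two, which is why smoothness does not improve the classical rate. All three entries are needed in general. For example, the second is strictly the smallest when $j=1$, $k=3$ and $s=13/2$.

For $s\ge2k+9/4$ we have $\rho_1=n^{-(2k+1)/(4k+10)}$. This is $n^{-1/10}$, $n^{-3/14}$ and $n^{-5/18}$ for $k=0,1,2$, so the rate improves with the order of the derivative.

Above this threshold the constant can also be found. Let $\Lambda\phi=(-1)^k(w\phi^{(k)})^{(k)}$, so that $\langle\phi,v\rangle=\int v\,\Lambda\phi$, and put
$$\Sigma=\int\frac{\sigma^2(\Lambda b)^2}f,\qquad c_*=\frac{2\Sigma}{(2k+5)B}.$$

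**Theorem 4** *Assume (W), $s>2k+9/4$ and $g=n^{-1/(4k+5)}\log n$. Let $m_0$ be an interior point of $\mathcal M$, and evaluate $h_0,B,\Sigma,c_*$ at $m_0$. Let $\mathcal M_n$ be the $H^s$-ball around $m_0$ of radius $\delta_n$, where $\delta_n\to0$ and $\sqrt n\,\delta_n\to\infty$.*

*(a) Along every sequence $m\in\mathcal M_n$,*
$$\sqrt n\,h_0^2\log\frac{\hat h}{h_*}\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac{\Sigma}{(2k+5)^2B^2}\Big),\qquad n\big(T(\hat h)-T(h_*)\big)\xrightarrow{\mathcal D}c_*\chi_1^2 .$$

*(b) If the errors are normal, then for all selectors $\check h\in\mathcal H_n$ and all $x>0$*
$$\liminf_{n\to\infty}\sup_{m\in\mathcal M_n}P_m\big(n(T(\check h)-T(h_*))>x\big)\ge P(c_*\chi_1^2>x).$$

For $k=0$ this is a Nadaraya-Watson version of the efficiency theory of Hall and Johnstone (1992). For $k\ge1$ the excess error remains of order $1/n$, whereas deterministic bandwidths achieve at best the order $n^{-5/(2k+5)}$.

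As usual in bandwidth theory, these results concern the tuning of a given estimator, and the gains are of second order relative to $T$ itself. Minimax rates for weights with jumps at the ends of $A$ are not determined here.

## Appendix: Proofs

Write $h=\eta e^\tau$ and $\partial=\partial/\partial\tau$. The values of $\tau$ belonging to $h_0,h_*,\hat h$ are $\tau_0,\tau_*,\hat\tau$. We often use $n^{-1/2}=\eta^{k+5/2}$.

Unless $m$ or $\tau$ has been fixed, all bounds are uniform in $m\in\mathcal M$, and $O_P$ and $o_P$ refer to the supremum over $\tau$. Second moment bounds are turned into bounds for this supremum by
$$\sup_\tau\|F\|^2\le C\int\big(\|F\|^2+\|\partial F\|^2\big)\,d\tau .$$

For large $n$, the functions $T$ and $\hat T$ involve only observations with $X_i\in A^{\delta/2}$. To study their law we may therefore change the model outside this set. We identify the ends of $A^\delta$, multiply $m$ by a fixed cutoff, and take $f$ and $\sigma$ to be positive functions of the same regularity on the resulting circle.

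Let $\|\cdot\|_r$ be the norm of $H^r$ on the circle. We use $\|v\|_\infty^2\le C\|v\|_0\|v\|_1$ and the product rule (see Behzadan and Holst, 2021)
$$\|uv\|_r\le C\|u\|_{r_1}\|v\|_{r_2}\qquad\text{if }0\le r\le\min(r_1,r_2),\quad r<r_1+r_2-\tfrac12. \tag{2}$$
By duality it gives $\|uv\|_r\le C\|u\|_s\|v\|_r$ for $|r|\le s$. Moreover
$$|\langle u,v\rangle|\le C\|u\|_r\|v\|_{2k-r} \tag{3}$$
holds for $r=k$, and under (W) for every real $r$.

Put $f_h=K_h*f$ and $a_\psi=K_h*(\psi f)/f_h-\psi$. Let $b_\psi$ be $b$ with $\psi$ in place of $m$, and write $a=a_m$ and $m_h=m+a$. Then
$$D:=\hat m_h-m=a+U+Q,\qquad U=\frac1n\sum_iu_i,\qquad Q=qU,$$
where $u_i=K_h(\cdot-X_i)(Y_i-m_h)/f_h$ and $q=f_h/\hat f_h-1$. The $u_i$ are i.i.d. and centred. A tilde marks the corresponding quantities for the pilot.

**Lemma 1** *Let $j\ge0$, $r\ge0$ and $0\le\theta\le2$.*

*(i) If $r+\theta\le s$, then $\|\partial^ja_\psi\|_r\le C\eta^\theta\|\psi\|_{r+\theta}$.*

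*(ii) If $r+9/4\le s$, then $\|\partial^j(a_\psi-h^2b_\psi)\|_r\le C\eta^{9/4}\|\psi\|_{r+9/4}+o(\eta^2)\|\psi\|_{r+2}$.*

*(iii) The functions $p=1/f_h$ and $p=m_h/f_h$ are bounded in $H^s$, and $\|\partial^jp\|_{s-\theta}\le C\eta^\theta$ for $j\ge1$.*

*(iv) For $|r'|\le s$ we have $\|\tilde a\|_{r'}\le Cg^{s-r'}$.*

**Proof.** Let $\mathcal Kv=K_h*v-v$. The Fourier multiplier of $\partial^j\mathcal K$ is bounded by $C|\eta\omega|^\theta$, and $\partial^j\mathcal Kf\to0$ in $H^s$ by dominated convergence. Since $H^s$ is a Banach algebra containing $1/f$, we get $\partial^j(1/f_h-1/f)\to0$ in $H^s$.

For $j\ge1$, every term of $\partial^jp$ contains a factor $\partial^i\mathcal Kf$ or $\partial^i\mathcal K(mf)$, and its other factors are bounded in $H^s$. This proves (iii). Assertion (i) follows from (2) and
$$a_\psi=f_h^{-1}\{\mathcal K(\psi f)-\psi\,\mathcal Kf\},$$
where the last product is estimated with $r_1=r+\theta$ and $r_2=s-\theta$.

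For (ii) replace $\mathcal K$ by $\mathcal K-\frac12\mu_2h^2\,d^2/dx^2$. The multiplier of this operator and its $\tau$-derivatives are $O(|\eta\omega|^{9/4})$. The term left over is $h^2(f/f_h-1)b_\psi$, which gives the $o(\eta^2)$. For (iv) use the same identity and $|\hat L(g\omega)-1|\le C|g\omega|^{s-r'}$. $\square$

**Lemma 2** *Let $j\ge0$, and in (i) and (ii) let $r\ge0$.*

*(i) $\|\partial^ju_i\|_r\le C(1+|\varepsilon_i|)\eta^{-r-1/2}$ and $\|\partial^jU\|_r=O_P(n^{-1/2}\eta^{-r-1/2})$.*

*(ii) $\|\partial^jQ\|_r=O_P(n^{-1}\eta^{-r-3/2})$ and $\max_i\|\partial^j(z_i-u_i)\|_r/(1+|\varepsilon_i|)=O_P(n^{-1/2}\eta^{-r-3/2})$.*

*(iii) For deterministic $\phi$ and $r=-k$,*
$$E\langle\phi,\partial^ju_1\rangle^2\le C\eta^{2r}\|\phi\|_{2k+r}^2 .$$
*Under (W) this holds for $-k\le r\le0$, and for $-k\le r\le2$ if $j\ge1$.*

*The assertions for $j=0$ hold for the pilot with $g$ in place of $\eta$.*

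**Proof.** The functions $f$ and $mf$ are Lipschitz. Hence the functions $p$ of Lemma 1 satisfy $\|\partial^jp^{(l)}\|_\infty\le C\eta^{1-l}$ for $j+l\ge1$. It follows that
$$\partial^ju_i^{(l)}(x)=\frac{\sigma(X_i)\varepsilon_i}{f(X_i)}\,\partial^j(K_h)^{(l)}(x-X_i)+O(\eta^{-l})(1+|\varepsilon_i|)\,I\{|x-X_i|\le h\}. \tag{4}$$
This gives (i) for integer $r$, and interpolation gives the other values.

The bound for $U$ also holds for $\hat f_h/f_h-1$. The $l$-th derivatives of $\partial^jU$ and $\partial^jq$ are therefore $O_P(n^{-1/2}\eta^{-1-l})$ in the supremum norm, where $n^{-1/2}\eta^{-1}\to0$. Now (ii) follows from the Leibniz rule, interpolation and
$$z_i-u_i=qu_i-(1+q)^2\,U\,K_h(\cdot-X_i)/f_h .$$

The operator $\Lambda:H^{2k+r}\to H^r$ is bounded for $r=-k$, and under (W) for all $r$. So for (iii) it suffices to prove
$$E\Big(\int v\,\partial^ju_1\Big)^2\le C\eta^{2r}\|v\|_r^2\qquad(-k\le r\le0,\ \text{ or }\ j\ge1,\ 0\le r\le2). \tag{5}$$
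The left side is at most $C\sum_p\sum_{i\le j}\|(\partial^iK_h)*(v\,\partial^{j-i}p)\|_0^2$. If $r\le0$, or if $i\ge1$, the multiplier of $\partial^iK_h$ is bounded by $C\eta^r(1+|\omega|)^r$, while $\|v\,\partial^{j-i}p\|_r\le C\|v\|_r$. In the remaining case $i=0$, $j\ge1$, $r>0$, we use
$$\|v\,\partial^jp\|_0\le C\|v\|_r\|\partial^jp\|_{s-r}\le C\eta^r\|v\|_r .$$
The proofs for the pilot are the same. $\square$

In particular $\|\partial^jD\|_k=O_P(\eta^2)$. We shall also use that $n^{-2}\sum_{i\ne l}\Phi_{il}$ has second moment at most $2n^{-2}E\Phi_{12}^2$ if the kernel $\Phi$ is centred in each argument. For our kernels, $E\Phi_{12}^2$ is bounded by conditioning on one observation and applying first (iii) and then (i) of Lemma 2.

### Proof of Theorem 1

Define $\bar T=\langle a,a\rangle+n^{-1}E\langle u_1,u_1\rangle$ and $R(\tau)=Be^{4\tau}+Ve^{-(2k+1)\tau}$.

**Lemma 3** *For all $k\ge0$ and $j\ge0$ we have $\partial^j(\eta^{-4}T-R)=o_P(1)$.*

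**Proof.** Lemma 1(ii) and (4) give $\eta^{-4}\bar T-R\to0$. Furthermore
$$T-\bar T=2\langle a,U\rangle+\frac1{n^2}\sum_{i\ne l}\langle u_i,u_l\rangle+\frac1{n^2}\sum_i\big(\langle u_i,u_i\rangle-E\langle u_i,u_i\rangle\big)+\langle Q,2a+2U+Q\rangle. \tag{6}$$
By Lemmas 1 and 2, with $r=-k$ in Lemma 2(iii), the four terms and their $\tau$-derivatives have the orders $\eta^{9/2}$, $\eta^{9/2}$, $n^{-1/2}\eta^4$ and $\eta^{k+11/2}$. This proves the case $j=0$. All $\tau$-derivatives of $\eta^{-4}T$ are $O_P(1)$, so the other cases follow by interpolation. $\square$

The function $R$ is strongly convex. With probability tending to one, $\tau_*$ is therefore an interior point, $\tau_*=\tau_0+o_P(1)$, and $\partial^2T$ lies between two positive multiples of $\eta^4$. On this event, for every $\tau$,
$$\partial T(\tau)=(\tau-\tau_*)\,\partial^2T(\tau'),\qquad T(\tau)-T(\tau_*)=\tfrac12(\tau-\tau_*)^2\,\partial^2T(\tau'') \tag{7}$$
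with intermediate points $\tau',\tau''$. At points $\tau_0+o_P(1)$ we have
$$\partial^2T=4(2k+5)Bh_0^4\,(1+o_P(1))=\frac{(2k+1)(2k+5)V}{nh_0^{2k+1}}\,(1+o_P(1)). \tag{8}$$

Now fix $m$, let $k\ge1$ and $j\in\{0,1\}$, and let $h/\eta$ be deterministic and convergent. We apply $\partial^j$ to (6).

The first term is negligible, as in Birke (2006). Indeed, by (5) the standard deviation of $\int v\,\partial^iU^{(k)}$ is at most $Cn^{-1/2}\min\{\eta^{-k}\|v\|_0,\|v\|_k\}$. By Lemma 1(ii) the functions $\eta^{-2}w\,\partial^la^{(k)}$ converge in $L^2$. Approximating their limits by smooth functions gives
$$\partial^j\langle a,U\rangle=o_P(n^{-1/2}\eta^{2-k})=o_P(\eta^{9/2}).$$

For the second term put $\Phi_{il}=\partial^j\langle u_i,u_l\rangle$, and let $G_{12}$ be the conditional expectation of $\Phi_{13}\Phi_{23}$ given the first two observations. Theorem 1 of Hall (1984a) applies to symmetric kernels centred in each argument. It states that $\sum_{i<l}\Phi_{il}$ is asymptotically normal with mean 0 and variance $n^2E\Phi_{12}^2/2$ if
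$$\big(EG_{12}^2+n^{-1}E\Phi_{12}^4\big)/(E\Phi_{12}^2)^2\to0 .$$
We have $\partial^j\{h^{-2k-1}\Gamma_0(y/h)\}=(-1)^jh^{-2k-1}\Gamma_j(y/h)$. Together with (4) and dominated convergence this yields $2E\Phi_{12}^2\sim\alpha_jh^{-4k-1}$.

Both $\Phi_{12}$ and $G_{12}$ vanish unless $|X_1-X_2|\le4h$. They are bounded by $C(1+|\varepsilon_1|)(1+|\varepsilon_2|)$ times $\eta^{-2k-1}$ and $\eta^{-4k-1}$, respectively. Hall's ratio is thus $O(\eta+(n\eta)^{-1})$, and
$$nh^{2k+1/2}\,\partial^j(T-\bar T)\xrightarrow{\mathcal D}\mathcal N(0,\alpha_j).$$
The case $j=0$ is the first assertion. For the second take $j=1$ and $h=\bar h\sim h_0$, where $\partial\bar T=0$, and use (7) and (8). $\square$

### Proof of Theorem 2 and Corollary 1

We have $\hat T-T=-2E_1+E_2$ with
$$E_1=\langle D,\tilde D\rangle-n^{-2}\sum_i\langle z_i,\tilde z_i\rangle,\qquad E_2=\langle\tilde D,\tilde D\rangle-n^{-2}\sum_i\langle\tilde z_i,\tilde z_i\rangle .$$
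The term $E_2$ does not depend on $h$. Put $\Delta=g^{2(s-k)}+n^{-1}g^{-2k-1/2}$, $\kappa_0=1$ and $\kappa_1=(\eta/g)^2$.

**Lemma 4** *Let $j\in\{0,1\}$. Then $E_2=O_P(\Delta)$ and*
$$\partial^jE_1=O_P\big(\eta^{9/2}(\eta/g)^k+\eta^2g^{s-k}\big). \tag{9}$$
*Under (W) we also have*
$$\partial^j\big(E_1-\langle a,\tilde U\rangle\big)=O_P\big(\kappa_j\Delta+n^{-1/2}\eta^{s-2k}\big),\qquad\partial^j\langle a,\tilde U\rangle=O_P\big(\kappa_1\Delta+n^{-1/2}\eta^2\big). \tag{10}$$

**Proof.** Note that $n^{-1/2}g^{s-2k}\le\Delta$ and $\eta^{k+1}\le\kappa_1\le1$. Write $E_1=J_1+\dots+J_8$ with
$$J_1=\langle a,\tilde U\rangle,\quad J_2=\langle a,\tilde a\rangle,\quad J_3=\langle U,\tilde a\rangle,\quad J_4=n^{-2}\sum_{i\ne l}\langle u_i,\tilde u_l\rangle,$$
$$J_5=\langle Q,\tilde a\rangle,\quad J_6=\langle Q,\tilde U\rangle,\quad J_7=\langle D,\tilde Q\rangle,\quad J_8=n^{-2}\sum_i\big(\langle u_i,\tilde u_i\rangle-\langle z_i,\tilde z_i\rangle\big).$$
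Under (W), Lemmas 1 and 2 give the following orders.

| Term | Inequality used | Order after applying $\partial^j$ |
|---|---|---|
| $J_1$ | Lemma 2(iii) for the pilot, $r=\min(0,s-2k-2)$ | $n^{-1/2}(\eta^2+\kappa_1g^{s-2k})$ |
| $J_2$ | (3), $r=s-2$ | $\kappa_1g^{2(s-k)}$ |
| $J_3$ | Lemma 2(iii), $r=\min(2j,s-2k)$ | $n^{-1/2}(\kappa_jg^{s-2k}+\eta^{s-2k})$ |
| $J_4$ | Lemma 2(iii), $r=2j$ | $\kappa_jn^{-1}g^{-2k-1/2}$ |
| $J_5$ | (3), $r=\max(0,2k-s)$ | $\eta^{k+1}n^{-1/2}(g^{s-2k}+\eta^{s-2k})$ |
| $J_6,J_8$ | (3), $r=0$ | $\eta^{k+1}n^{-1}g^{-2k-1/2}$ |
| $J_7$ | (3), $r=k$ | $\kappa_1n^{-1}g^{1/2-k}$ |

This proves (10).

Without (W), Lemma 2(iii) for the pilot with $r=-k$ gives the order $\eta^{9/2}(\eta/g)^k$ for $J_1$ and $J_4$. By (3) with $r=k$, the sum $J_2+J_3+J_5=\langle D,\tilde a\rangle$ has order $\eta^2g^{s-k}$, and $J_6,J_7,J_8$ have order $\eta^{k+11/2}$. The same bounds hold for the $\tau$-derivatives, which proves (9).

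Finally decompose $E_2$ in the same way, and use only $r=k$ in (3) and $r=-k$ in Lemma 2(iii). The squared bias has order $g^{2(s-k)}$, the linear terms have order $n^{-1/2}g^{s-2k}$, and the off-diagonal sum has order $n^{-1}g^{-2k-1/2}$. Since $n^{-1/2}\le g^{k+5/2}$, the other terms are $O_P(n^{-1}g^{1/2-k})$. All of these are $O_P(\Delta)$. $\square$

Whenever $\partial E_1=o_P(\eta^4)$, Lemma 3 shows that with probability tending to one $\partial\hat T$ is negative at the left end of $\mathcal H_n$ and positive at the right end. Then $\partial\hat T(\hat\tau)=0$, and (7) gives
$$\log(\hat h/h_*)=2\,\partial E_1(\hat\tau)/\partial^2T(\tau'). \tag{11}$$

Let $k\ge1$ and $g=\eta\log n$. If $s>k+9/4$, then $\Delta$ and the bounds in (10) are $o(\eta^{9/2})$. If $s>k+5/2$, so is the bound in (9). Theorem 2 follows from this and (11).

By (7) we now have $T(\hat h)-T(h_*)=o_P(\eta^5)$. Also $T(h_n)-T(h_*)\ge c\eta^4\log^2(h_n/h_*)$ with probability tending to one. The distribution functions in Theorem 1 converge uniformly, so for every $x>0$
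$$\limsup_nP\big(|\log(h_n/h_*)|\le x\eta^{1/2}\big)\le Cx .$$
A factor $1+o_P(\eta^{1/2})$ in $h_n$ does not affect this bound. Corollary 1 follows. $\square$

### Proof of Theorem 3

Put $g_s=n^{-2/(4s+1)}\ge\eta$. The three entries of (1) correspond, in order, to the three terms of
$$\eta^4\rho_j=\max\big\{n^{-1/2}\eta^2,\ \ n^{-1/2}\eta^{s-2k},\ \ (\eta/g_s)^{2j}g_s^{2(s-k)}\big\}. \tag{12}$$

(a) If $g=g_s$, then $\Delta=2g_s^{2(s-k)}$. Otherwise $g=\eta^{(2k+1)/(4k+1)}<g_s$, and $\Delta\le2n^{-1}g^{-2k-1/2}=2n^{-1/2}\eta^2$. In both cases the assertion follows from Lemma 4 and (11).

(b) Write $T_m$ for the ISE with respect to $m$, regarded as a function of the data. Fix an interior point $m_0$ of $\mathcal M$, and evaluate $b,B,h_0,\tau_0$ there. The function $T_{m_0}$ and its minimiser $h^\dagger=\eta e^{\tau^\dagger}$ are statistics. For $m=m_0+\psi$,
$$F:=T_{m_0}-T_m=2\langle\hat m_h-m,\psi\rangle+\langle\psi,\psi\rangle .$$

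All perturbations below satisfy $\|\psi\|_k=o(\eta^2)$ and $\|\psi\|_{k+2}\to0$. Under $P_m$ we then have $F=o_P(\eta^4)$, and Lemma 3 gives $\tau^\dagger=\tau_0+o_P(1)$. With probability tending to one $\partial T_m(\tau^\dagger)=-\partial F(\tau^\dagger)$, and so by (7)
$$\log(h_*/h^\dagger)=\partial F(\tau^\dagger)/\partial^2T_m(\tau'). \tag{13}$$

Let the target $Z_m$ be $\eta^{-4}T_m(t\eta)$ if $j=0$, and the logarithm of the minimiser of $T_m$ if $j=1$. It suffices to find, for large $n$, a prior on $\mathcal M$ with two properties:

1. The mixture law of the data is within $1/50$ of $P_{m_0}$ in total variation.
2. Under the joint law of $m$ and the data, $|Z_m-Z_{m_0}|>2c\rho_j$ with probability at least $1/10$.

Indeed, $Z_{m_0}$ is a statistic. By the triangle inequality, every statistic $\check Z$ then satisfies
$$P_{m_0}(|\check Z-Z_{m_0}|>c\rho_j)+\sup_mP_m(|\check Z-Z_m|>c\rho_j)\ge\tfrac1{10}-\tfrac1{50}.$$

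**(i) The first term of (12) is maximal.** This includes $k=0$. Take $\psi=\vartheta n^{-1/2}\phi$, where $\phi$ is smooth, supported in $A^{\delta/2}$, and $\langle b,\phi\rangle\ne0$. Such a function exists because $B>0$. Lemmas 1(ii) and 2 give
$$\partial^jF=2^{j+1}h^2\vartheta n^{-1/2}\langle b,\phi\rangle+o_P(n^{-1/2}\eta^2). \tag{14}$$
With (13) this proves property 2 for each fixed $\vartheta\ne0$. The $\chi^2$-divergence of $P_m$ from $P_{m_0}$ is at most $e^{C\vartheta^2}-1$, so property 1 holds for small $\vartheta$.

**(ii) The first term is not maximal.** Then $k\ge1$. We use bumps with random signs, as in the theory of quadratic functionals and of nonparametric tests (Bickel and Ritov, 1988; Ingster and Suslina, 2003).

Let $\Theta$ be a large constant. Put $\lambda=\Theta\eta$ if the second term of (12) is maximal, and $\lambda=\Theta g_s$ otherwise. In the latter case $(\eta/g_s)^{2k+2j+1/2}\ge\eta^k$. Hence $\lambda\le\eta^{1/2}$ for large $n$ in both cases. Define
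$$\kappa=(\eta/\lambda)^{2j}\ge\eta,\qquad\Omega=\kappa\big(\lambda^{2(s-k)}+n^{-1/2}\lambda^{s-2k}\big).$$
Then $\eta^4\rho_j=O(\Omega)$.

Fix $0\ne\varphi\in C_c^\infty(0,1)$. In an interval on which $w$ is bounded away from zero, place $N\asymp1/\lambda$ functions $\psi_\nu=c_0\lambda^s\varphi((\cdot-x_\nu)/\lambda)$ with disjoint supports. Let $\psi=\sum_\nu\zeta_\nu\psi_\nu$ with independent symmetric signs $\zeta_\nu$. For integers $l\ge0$ and real $r\ge0$,
$$\|\psi^{(l)}\|_0\asymp c_0\lambda^{s-l},\qquad\|\psi\|_r\le Cc_0\lambda^{s-r}.$$
In particular $m\in\mathcal M$ for small $c_0$, and $\|\psi\|_k^2=O(g_s^{2(s-k)})=O(\eta^{9/2})$.

With an independent copy $\bar\psi$ of $\psi$, the $\chi^2$-divergence of the mixture from $P_{m_0}$ satisfies
$$1+\chi^2=E\Big(\int e^{\psi\bar\psi/\sigma^2}f\Big)^n\le e^{Cc_0^4n\lambda^{4s}}\prod_\nu\cosh\Big(n\int\frac{\psi_\nu^2f}{\sigma^2}\Big)\le\exp\big(Cc_0^4n^2\lambda^{4s+1}\big).$$
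Since $n^2\lambda^{4s+1}\le\Theta^{4s+1}$, property 1 holds if $c_0$ is chosen small after $\Theta$ has been fixed.

For property 2 write
$$F=\underbrace{2\langle a_\psi,\psi\rangle+\langle\psi,\psi\rangle}_{F_1}+\underbrace{2\langle U,\psi\rangle}_{F_2}+\underbrace{2\langle a_{m_0},\psi\rangle+2\langle Q,\psi\rangle}_{F_3}.$$

*The term $F_1$.* For $j=0$ we have $\langle\psi,\psi\rangle\asymp c_0^2\lambda^{2(s-k)}$. By Lemma 1(i), $|\langle a_\psi,\psi\rangle|$ is at most $C\Theta^{-2}$ times this quantity. For $j=1$, Lemma 1(ii) and one integration by parts give
$$\langle\partial a_\psi,\psi\rangle=-\mu_2h^2\int(\psi^{(k+1)})^2w\ \big(1+O(\Theta^{-1/4})+o(1)\big).$$
So for large $\Theta$ we have $|\partial^jF_1|\ge c\kappa\lambda^{2(s-k)}$ in both cases.

*The term $F_2$.* Fix $\tau$ and the signs, and put $v=\Lambda\psi$. Then $\|v^{(l)}\|_0\asymp c_0\lambda^{s-2k-l}$. Conditioning on $X_1$ shows that
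$$E\langle\partial^ju_1,\psi\rangle^2\ge c\,\|\partial^j\{K_h*(v/f_h)\}\|_0^2 .$$
By Lemma 1(iii) and the multiplier bounds in its proof, we have in $L^2$
$$K_h*(v/f_h)=v/f_h+O(\eta^2\|v\|_2),$$
$$\partial\{K_h*(v/f_h)\}=\mu_2h^2v''/f_h+O\big(\eta^{9/4}\|v\|_{9/4}+\eta^2\|v\|_1\big).$$
For large $\Theta$ the standard deviation of $\partial^jF_2$ is therefore at least $c\kappa n^{-1/2}\lambda^{s-2k}$.

Moreover $|\langle\partial^ju_1,\psi\rangle|\le C(1+|\varepsilon_1|)\|v\|_\infty$ and $\|v\|_\infty=O(\lambda^{s-2k})$. The fourth order Lyapunov ratio is thus $O(\kappa^{-4}/n)=o(1)$. Hence the standardised $\partial^jF_2$ is asymptotically standard normal, uniformly in the signs.

*The term $F_3$.* By (3) with $r=0$, the term $\langle Q,\psi\rangle$ and its $\tau$-derivatives are $O_P(\eta^{k+1}n^{-1/2}\lambda^{s-2k})=o_P(\Omega)$.

For a unit vector $(y_\nu)$ and $r\ge0$ we have $\|\sum y_\nu\psi_\nu\|_r\le C\lambda^{s-r+1/2}$. Take $r=\max(0,2k+2-s)$ and average over the signs. By (3) and Lemma 1(i), for every $i\ge0$,
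$$\big(E\langle\partial^ia_{m_0},\psi\rangle^2\big)^{1/2}=\sup_{|y|=1}\Big\langle\partial^ia_{m_0},\sum y_\nu\psi_\nu\Big\rangle\le C\eta^2\big(\lambda^{s+1/2}+\lambda^{2s-2k-3/2}\big).$$
The second summand is $O(\lambda^{1/2}\Omega)$. Because $\lambda^{s+1/4}=O(n^{-1/2})$, the first is $O(\lambda^{1/4}n^{-1/2}\eta^2)=o(\Omega)$. So $F_3$ and its $\tau$-derivatives are $o_P(\Omega)$ under the joint law.

*Conclusion.* At a fixed $\tau$ and for large $n$, with probability at least $0.15$ the variable $\partial^jF_2$ has the sign of $\partial^jF_1$ and exceeds its own standard deviation in modulus. Hence $|\partial^jF|\ge c\Omega$ with probability at least $0.14$. For $j=0$ this is property 2.

For $j=1$, Lemma 1(i) and Lemma 2(iii) with $r=2$ show that $\partial^2F=O_P(\Omega)$. Thus $\partial F(\tau^\dagger)=\partial F(\tau_0)+o_P(\Omega)$, and property 2 follows from (13). $\square$

### Proof of Theorem 4

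Here $b=b_{m_0}$. Since $s>2k+2$ we have $\Lambda b\in L^2$, and $\Sigma>0$ because $\int b\,\Lambda b=B>0$.

(a) For the stated $g$ and $s$, both $\kappa_1\Delta$ and $n^{-1/2}\eta^{s-2k}$ are $o(n^{-1/2}\eta^2)$. Lemma 1(ii) and $\delta_n\to0$ give $\|\partial^i(a-h^2b)\|_{2k}=o(\eta^2)$ for every $i$. By (10) and Lemma 2(iii) for the pilot with $r=0$,
$$\partial E_1=2h^2\langle b,\tilde U\rangle+o_P(n^{-1/2}\eta^2).$$
Furthermore
$$\langle b,\tilde u_1\rangle=Y_1\Big(L_g*\frac{\Lambda b}{L_g*f}\Big)(X_1)-\Big(L_g*\frac{(m+\tilde a)\Lambda b}{L_g*f}\Big)(X_1).$$
This converges in mean square to $\varepsilon_1(\sigma\Lambda b/f)(X_1)$, and both variables are centred. Hence $\sqrt n\,\langle b,\tilde U\rangle\xrightarrow{\mathcal D}\mathcal N(0,\Sigma)$. The first limit follows from (11) and (8), and the second from (7) and (8).

(b) Use the perturbations $m=m_0+\vartheta n^{-1/2}\phi$ from case (i) above. For each fixed $\vartheta$ they lie in $\mathcal M_n$ for large $n$. By (8), (13) and (14),
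$$\sqrt n\,h_0^2\log\frac{h_*}{h^\dagger}=\frac{\vartheta\langle b,\phi\rangle}{(2k+5)B}+o_P(1).$$
Given a selector $\check h$, define the statistic
$$\check\vartheta=(2k+5)B\sqrt n\,h_0^2\log(\check h/h^\dagger)/\langle b,\phi\rangle .$$
On the event $n(T(\check h)-T(h_*))\le x$, (7) forces $\log(\check h/h_*)=o_P(1)$. On this event (7) and (8) therefore give
$$n\big(T(\check h)-T(h_*)\big)=\frac{2\langle b,\phi\rangle^2}{(2k+5)B}\,(\check\vartheta-\vartheta)^2+o_P(1). \tag{15}$$

The one-parameter regression model in the direction $\phi$ is differentiable in quadratic mean, with Fisher information $I_\phi=\int\phi^2f/\sigma^2$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) states that for every $y>0$
$$\sup_{S}\ \liminf_n\ \max_{\vartheta\in S}P_{m_0+\vartheta\phi/\sqrt n}\big((\check\vartheta-\vartheta)^2>y\big)\ge P(\chi_1^2/I_\phi>y),$$
where $S$ runs through the finite subsets of $\mathbb R$.

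By (15) and the continuity of the $\chi_1^2$ law, the assertion holds with $\langle b,\phi\rangle^2/I_\phi$ in place of $\Sigma$. This ratio tends to $\Sigma$ when $\phi$ tends to $\sigma^2\Lambda b/f$ in $L^2$, which completes the proof. $\square$
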